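# Exact Link Rates for Consensus with Individual Privacy against Neighbor Collusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much each link of a network must carry if all agents are to learn the sum of their states, while each individual state stays secret from prescribed passive coalitions and eavesdroppers. The states are long, independent, uniform vectors over a finite field, and the load of a link counts both directions. On every connected undirected graph, with any independent keys shared in advance by groups of agents, the achievable loads form the sum of two explicit polyhedra. One pays for private aggregation and the other for announcing the result. The lower bound covers all interactive protocols with fixed message lengths, linear or not. A linear algorithm attains it with no error and no leakage, even against an eavesdropper who moves in every round. When several states must be kept secret jointly, the corresponding formula remains exact for linear protocols without keys. However, we construct a network on which a nonlinear protocol, with vanishing error and leakage rate, beats every linear one.

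## 1 Introduction

Average consensus is a basic step in many algorithms for multi-agent systems [1]. In its usual form, the first message of an agent is its own state, which every neighbor therefore learns.

This can be prevented by adding noise [2, 3], by homomorphic encryption [4], or by exchanging random masks that cancel in the sum [5]. Zhang, Ohlson Timoudas and Dahleh [6] used Shamir's secret sharing scheme [7]. They introduced *$p$-degree security*, which protects agent $i$ against fewer than $p_i$ colluding neighbors or tapped links. Their main result, Proposition 1 of [6], states that their algorithm reaches the average with this security on every connected graph. The algorithm uses every link in every iteration and converges asymptotically. How much communication the task requires is not addressed.

That question has been studied on special networks. Chor and Kushilevitz [8] counted the messages needed for private addition on the complete graph. The closest work to ours is that of Sun [9], again for the complete graph. With $N$ agents, of which $T\le N-2$ may collude, he proved that delivering the sum privately to one agent costs $N(N-1)/(N-T)$ symbols per state symbol in total. Delivering it to all agents costs exactly $N-1$ more. Keys shared by groups were studied for one-hop networks in [10], and bounds for wiretapped acyclic networks with one sink were given in [11]. Without privacy, Zhou and Sun [12] gave a cut-set bound and a tree-packing scheme for general networks.

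In this work we consider an arbitrary connected undirected graph and bound all link loads simultaneously. We define a polyhedron $\mathcal A$ for private aggregation and a polyhedron $\mathcal T$ of spanning tree packings. For long, independent, uniform states and passive attacks, we prove the following.

1. If each privacy requirement protects one agent, as in $p$-degree security, the achievable load vectors are exactly $\mathcal A+\mathcal T$ (Theorem 1). This also determines which security degrees are possible, and how much key is needed to survive the collusion of all neighbors.
2. If requirements may protect several agents jointly, $\mathcal A+\mathcal T$ is still achievable. Without keys, it is exactly what linear protocols achieve. There is a network on which a nonlinear protocol achieves more (Theorem 2).

Compared with [6], agreement is reached in finitely many rounds, privacy covers the entire execution, and the loads are optimal. Compared with [9], the graph is arbitrary and the whole region of loads is found. Since [9] concerns joint privacy, Theorem 1 does not contain its lower bound. Theorem 2 shows that the additivity found there does not hold link by link on all networks.

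The main difficulty is to show that the two costs add. A symbol might help to hide a state and to announce the sum at the same time, and separate lower bounds for the two tasks do not exclude this (see Section 5). We show that such double use gains nothing under individual privacy, and that it can gain under joint privacy.

We write $[n]=\{1,\dots,n\}$ and $z(D)=\sum_{e\in D}z_e$. A set used as a subscript denotes the corresponding tuple. Entropies are to base $q$, where $\mathbb F_q$ is the field of the states.

## 2 Preliminaries

This section collects the graph notation and the known results that we use.

### 2.1 Network graph and tree packings

Let $\mathcal G=(V,E)$ be connected and undirected, with $V=[N]$ and $N\ge2$. Agent $i$ has neighbor set $\mathcal N_i$ and degree $d_i$. We write $\delta(W)$ for the links with exactly one end in $W$, and $\delta(i)=\delta(\{i\})$. For a partition $\mathcal P$ of a set of agents, $\delta(\mathcal P)$ is the set of links joining different blocks. For $K\subseteq E$, let $c(K)$ be the number of components of $(V,K)$. Define
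$$
\mathcal T=\{b\in\mathbb R_{\ge0}^E:\ b(\delta(\mathcal P))\ge|\mathcal P|-1\ \text{ for every partition }\mathcal P\text{ of }V\}.
$$

**Lemma 1** (Tutte [13], Nash-Williams [14]). *A multigraph has $L$ edge-disjoint spanning trees if and only if every partition $\mathcal P$ of its vertices is crossed by at least $L(|\mathcal P|-1)$ edges.*

**Lemma 2.** *Let $y\in\mathbb R^E_{\ge0}$ and $K_\theta=\{e:y_e\le\theta\}$. If $b\in\mathbb R^E$ satisfies $b(E\setminus K_\theta)\ge c(K_\theta)-1$ for all $\theta\ge0$, then $y\cdot b\ge\min_{b'\in\mathcal T}y\cdot b'$.*

*Proof.* The tree $\tau$ found by Kruskal's algorithm has exactly $c(K_\theta)-1$ edges outside $K_\theta$. Hence $y\cdot b=\int_0^\infty b(E\setminus K_\theta)\,d\theta\ge y(\tau)$. The indicator vector of $\tau$ lies in $\mathcal T$. ∎

### 2.2 Tools for secrecy

**Lemma 3** (Rado [15], deficiency form). *Let $(Y_\lambda)_{\lambda\in\Lambda}$ be finitely many subspaces of a finite-dimensional space $Y$. One can choose a vector in each $Y_\lambda$ so that the chosen vectors span $Y$ if and only if*
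$$\dim\sum_{\lambda\in\Lambda'}Y_\lambda+|\Lambda\setminus\Lambda'|\ge\dim Y\qquad\text{for all }\Lambda'\subseteq\Lambda .$$

**Lemma 4** (privacy amplification [16]). *Let $(\Gamma^n,O^n)$ consist of $n$ independent copies of a finite random pair $(\Gamma,O)$, and let $0<\rho<H(\Gamma\mid O)$. There are maps $\chi_n$ into $\mathbb F_q^{\lfloor\rho n\rfloor}$ with $H(\chi_n(\Gamma^n)\mid O^n)\ge\rho n-o(n)$.*

## 3 Problem formulation

Agent $i$ holds a state $X_i\in\mathbb F_q^m$, and the states are independent and uniform. Every agent must output $S=\sum_iX_i$. We put $X(W)=\sum_{i\in W}X_i$. Appendix B treats scalar integer states, for which $S/N$ is the ordinary average.

A group $h\subseteq V$ with $|h|\ge2$ may share in advance a uniform key of $\kappa_hm+o(m)$ symbols. We write $Z$ for all keys and $Z^i$ for those held by $i$. Each agent also has finite private randomness. All states, keys and private random variables are mutually independent.

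A protocol has finitely many rounds, and the message lengths are fixed in advance. A message is any function of what its sender holds. Let $T_e$ denote all messages on link $e$, in both directions, and let $\ell_e$ be their total length in symbols of $\mathbb F_q$. The *load* of $e$ is $\ell_e/m$. A protocol is *linear* if the private randomness consists of uniform symbols and all messages are $\mathbb F_q$-linear functions.

**Definition 1** (privacy requirement). A *requirement* $(C,F,U)$ consists of a coalition $C\subseteq V$, tapped links $F\subseteq E$, and a nonempty protected set $U\subseteq V\setminus C$. Its *view* comprises the states, randomness and keys of $C$, and all messages on links that lie in $F$ or have an end in $C$. Its *leakage* is
$$I(X_U;\text{view}\mid X_C,S).$$
The requirement is *individual* if $|U|=1$. All agents follow the protocol.

**Definition 2** ($p$-degree security, after [6]). For positive integers $p=(p_1,\dots,p_N)$, this is the list of all requirements $(C,F,\{i\})$ with $C\subseteq\mathcal N_i$, $F\subseteq\delta(i)$ and $|C|+|F|<p_i$.

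Individual privacy may rely on the attacker's ignorance of the other states, as in weakly secure network coding [17]. In contrast, zero leakage with $U=V\setminus C$ persists under every distribution of the states.

**Remark 1.** Our attacker remembers all rounds. In Algorithm 1 of [6], the first use of a channel at agent $i$ transmits the initial share for that channel unchanged. The neighbors of $i$ therefore recover its initial state almost surely by pooling their records. For $p_i>d_i$, the guarantee against collusion in [6] thus does not extend to a whole execution. Corollary 1 identifies the resource needed in this case.

**Problem 1.** Fix $\mathcal G$, the key rates, and a list of requirements. Call $w\in\mathbb R^E$ *achievable* if there are protocols with $m\to\infty$ such that

- (a) all agents output $S$ with probability tending to $1$;
- (b) every listed requirement has leakage $o(m)$;
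- (c) $\limsup\ell_e/m\le w_e$ for every link $e$.

Determine all achievable vectors.

## 4 Privacy-preserving consensus at optimal link rates

Given a requirement $(C,F,U)$, call a partition $\mathcal P$ of $V\setminus C$ *admissible* if $V\setminus(C\cup U)$ is contained in one block. Let $\kappa(\mathcal P)$ be the total rate of the keys whose groups avoid $C$ and meet at least two blocks. Define $\mathcal A$ as the set of $a\in\mathcal T$ such that
$$
a(\delta(\mathcal P)\setminus F)+\kappa(\mathcal P)\ \ge\ |\mathcal P|-1 \tag{1}
$$
for all listed requirements and all admissible partitions.

For an individual requirement $(C,F,\{i\})$, condition (1) is empty if $V\setminus C=\{i\}$. Otherwise it is the single inequality
$$
\sum_{j\in\mathcal N_i\setminus C,\ ij\notin F}a_{ij}\ +\sum_{h\ni i,\ h\cap C=\emptyset}\kappa_h\ \ge\ 1. \tag{2}
$$

**Theorem 1.** *For every connected graph, all key rates, and every list of individual requirements, the set of achievable vectors in Problem 1 is*
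$$\mathcal A+\mathcal T=\{a+b:\ a\in\mathcal A,\ b\in\mathcal T\}.$$
*Each of these vectors is achieved by linear protocols with no error and no leakage.*

**Corollary 1.** *Consider Problem 1 with $p$-degree security.*

1. *Without keys, it is solvable if and only if $p_i\le d_i$ for all $i$. In that case, $w$ is achievable if and only if $w=a+b$ with $a,b\in\mathcal T$, where for every $i$ any $d_i-p_i+1$ links at $i$ have total $a$-weight at least $1$.*
2. *With keys, suppose that every agent with $p_i>d_i$ has a non-neighbor. The problem is solvable if and only if each such agent holds keys of total rate at least $1$ that none of its neighbors holds.*

*Proof.* Read off (2). Its first sum can be made empty exactly when $p_i>d_i$. Its second sum is smallest for $C=\mathcal N_i$. ∎

**Theorem 2.** *Consider Problem 1 without keys.*

1. *For every connected graph and every list of requirements, the vectors achievable by linear protocols are exactly $\mathcal A+\mathcal T$.*
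2. *For every $q$, there are a graph and a list of requirements of the form $(\emptyset,F,V)$ for which some vector outside $\mathcal A+\mathcal T$ is achievable.*

Section 4.1 gives the algorithm, Section 4.2 completes the proof of Theorem 1, and Section 4.3 proves Theorem 2.

### 4.1 Privacy-preserving consensus algorithm

The algorithm adds masked states along spanning trees. The masks cancel as in [5], and the trees are packed as in [12]. Every symbol of one round, including each partial sum, is reused as a mask for the next block of the states. The relation between generic rank and tree packing used in the proof is familiar from rigidity theory [18].

**Algorithm 1** (consensus with loads $a+b$).

*Input:* $a\in\mathcal A$, $b\in\mathcal T$, positive integers $L,J$, and the field $\mathbb F=\mathbb F_{q^\nu}$ with $\nu=\lceil m/(LJ)\rceil$.

*Initialization:*

- Pad each state with uniform symbols and split it into blocks $x_v^1,\dots,x_v^J\in\mathbb F^L$.
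- Replace link $e$ by $\lceil La_e\rceil$ parallel *lanes*, and key group $h$ by $\lceil L\kappa_h\rceil$ lanes. The members of a lane are the ends of its link or the agents in its group.
- By Lemma 1, choose disjoint spanning trees $\tau_1,\dots,\tau_L$ among the link lanes. Orient them toward agent $1$, and orient the other link lanes arbitrarily.
- For each lane $\lambda$ and $j\in[J]$, fix public vectors $g_{\lambda,j}(v)\in\mathbb F^L$, one for each member $v$, with sum zero.

*Rounds $t=0,\dots,J+N-2$:* each lane $\lambda$ receives a symbol $f_{\lambda,t}\in\mathbb F$, known to its members, as follows.

1. *Masking.* If $1\le t\le J$, agent $v$ computes $\tilde x_v^t=x_v^t+\sum_{\lambda\ni v}f_{\lambda,t-1}\,g_{\lambda,t}(v)$.
2. *Aggregation.* Suppose that $v\ne1$ has depth $d$ in $\tau_l$, and that $j=t-(N-1-d)$ lies in $[J]$. Then $v$ sends along $\tau_l$ the $l$-th entry of $\tilde x_v^j$ plus the symbols it received along $\tau_l$ in round $t-1$.
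3. *Filling.* Every other link lane carries a fresh uniform symbol. Every key lane takes an unused symbol of its key.

*Announcement:* agent $1$ adds its own masked entries to the corresponding partial sums. It sends the result along $L$ disjoint spanning trees of the multigraph with $\lceil Lb_e\rceil$ copies of each link $e$, with $J$ symbols per tree.

We also allow a *mobile* eavesdropper, in the spirit of [19]. For fixed $C$ and $U$, it chooses before each round any $F$ such that $(C,F,U)$ is listed. The choice may depend on everything it has seen.

**Proposition 1.** *Let the list contain $R\ge1$ requirements, individual or not, and let $|\mathbb F|>NLJR^J$. The public vectors can be chosen so that Algorithm 1 has no error and no leakage, even against mobile eavesdroppers. Consequently every vector of $\mathcal A+\mathcal T$ is achievable.*

With an empty list, any choice of the public vectors will do.

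*Proof.* In Step 2 we have $j\le t$, so $\tilde x_v^j$ is available. The children of $v$ handled the same block one round earlier. The masks sum to zero, so the result is $S$.

For privacy, treat the padding as part of the states. This suffices because it is independent of the original states. Let $f$ be the vector of all lane symbols. Solving the steps for the states gives
$$
X=Mf+\iota(S), \tag{3}
$$
where $\iota$ places $S$ at agent $1$. The column of $M$ for $f_{\lambda,t}$ is supported on the members of $\lambda$ and sums to zero over them. It equals a vector independent of $g$, minus $g_{\lambda,t+1}$ placed in block $t+1$ if $t<J$.

By (3), the linear map from the states and filling symbols to $(f,S)$ is injective. Step 2 produces $(N-1)LJ$ symbols, so the two spaces have equal dimension. Hence $(f,S)$ is uniform.

Fix $C$, $U$ and a sequence of permitted tap sets $F_t$. Call $f_{\lambda,t}$ *hidden* if $\lambda$ has no member in $C$ and does not belong to a link of $F_t$. By (3), the view is a function of $S$ and the symbols that are not hidden.

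Let $Y$ be the projection on $U$ of the zero-sum vectors in $(\mathbb F^L)^{V\setminus C}$. It suffices to show that the hidden columns, projected on $U$, span $Y^J$. Indeed, given $S$ and the other symbols, $X_U$ is then uniform on all values compatible with $(X_C,S)$.

Let the finest admissible partition have $n$ blocks. Contracting these blocks identifies $Y$ with the zero-sum vectors on $n$ points, so $\dim Y=L(n-1)$. Fix $t<J$, and let $\Lambda$ be the lanes hidden in round $t$. Let $Y_\lambda\subseteq Y$ consist of the projections of all possible $g_{\lambda,t+1}$.

The components of any $\Lambda'\subseteq\Lambda$ on the $n$ points define an admissible partition $\mathcal P$, and
$$\dim\sum_{\lambda\in\Lambda'}Y_\lambda=L(n-|\mathcal P|).$$
By (1), at least $L(|\mathcal P|-1)$ lanes of $\Lambda$ cross $\mathcal P$, and none of them is in $\Lambda'$. Lemma 3 therefore gives $L(n-1)$ hidden lanes, and values of their public vectors, that yield a basis of $Y$.

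Take the corresponding columns for all $t<J$. Their projections form a square matrix whose determinant is a polynomial of degree at most $NLJ$ in the free coordinates of $g$. Its homogeneous part of degree $JL(n-1)$ is, up to sign, the determinant of the block diagonal matrix formed by the vectors $g$. This part is nonzero at the values just chosen, so the polynomial is nonzero.

There are at most $R^J$ choices of $(C,U,F_0,\dots,F_{J-1})$. The product of their polynomials has degree less than $|\mathbb F|$, so it is nonzero at some $g$. For this $g$, no fixed sequence of taps leaks.

For an adaptive eavesdropper, condition on its random choices. Each possible view then determines a sequence of taps. Given the states, this view has the same probability as under that fixed sequence. Thus there is still no leakage.

Finally, link $e$ carries $\lceil La_e\rceil(J+N-1)+\lceil Lb_e\rceil J$ symbols of $\mathbb F$ at most. Let $L$ and $J$ tend to infinity slowly with $m$. Then the field condition holds, the loads are at most $a_e+b_e+o(1)$, and the key lengths are $\kappa_hm+o(m)$. ∎

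### 4.2 Optimality for individual privacy

Fix a sequence of protocols achieving $w$. List the messages $M_1,M_2,\dots$ in an order compatible with the rounds. The first lemma is standard in substance; compare [8] and [9, Lemma 1].

**Lemma 5.**

1. *If $u$ sends $M_t$, then $H(M_t\mid M_{<t},Z)$ equals the entropy of $M_t$ given $Z^u$ and the earlier messages on $\delta(u)$.*
2. *Let $\emptyset\ne W\subsetneq V$. Given $T_{\delta(W)}$ and the keys whose groups meet both $W$ and $V\setminus W$, the variables $X(W)$ and $S$ have entropy $o(m)$.*

*Proof.* See Appendix A.

We will split the loads into two parts by means of a potential function on sets of links. Let $\mathcal L$ be a family of nonempty proper subsets of $V$ that contains all singletons and is *laminar*: any two members are nested or disjoint.

For $K\subseteq E$, call a law of $(T_K,S,Z)$ *consistent* if, for every $Q\in\mathcal L$, its marginal on $(T_{K\cap\delta(Q)},S,Z)$ is the true one. Let $\psi(K)$ be the maximum of $H(T_K\mid S,Z)$ over consistent laws. It exists by compactness. Define
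$$
\Phi(K)=\sum_{v\in V}H(T_{K\cap\delta(v)}\mid S,Z^v)-\psi(K).
$$
Note that $\Phi(\emptyset)=0$. The next lemma bounds the increments of $\Phi$ from below. It uses the conditionally independent gluing that underlies the inequality of Zhang and Yeung [20].

**Lemma 6.** *Let $e\notin K$. The increment $\Phi(K\cup\{e\})-\Phi(K)$ is at least each of the quantities*
$$
\eta_Q=H(T_e\mid T_{K\cap\delta(Q)},S,Z)\quad (Q\in\mathcal L,\ e\in\delta(Q)),
$$
$$
\eta'_u=H(T_e\mid T_{K\cap\delta(u)},S,Z^u)\quad (u\text{ an end of }e).
$$

*Proof.* Let $e=uv$ with $u\in Q$ and $v\notin Q$. Take a law attaining $\psi(K\cup\{e\})$. Write $\hat h(D)$ for the entropy of $T_D$ given $(S,Z)$ under this law, and use the analogous conditional notation.

Let $K_1$ be the links of $K$ with an end in $Q$, and $K_2$ those with an end outside $Q$. Then $K_0=K_1\cap K_2=K\cap\delta(Q)$. Keep the marginals on $(T_{K_1},S,Z)$ and $(T_{K_2},S,Z)$, and couple them independently given $(T_{K_0},S,Z)$.

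The new law is consistent for $K$. Indeed, let $Q'\in\mathcal L$. The set $K\cap\delta(Q')$ lies in $K_1$ if $Q'\subseteq Q$, and it lies in $K_2$ if $Q'$ contains $Q$ or is disjoint from it. Therefore
$$\psi(K)\ge\hat h(K_1)+\hat h(K_2)-\hat h(K_0).$$
Submodularity of entropy gives
$$\psi(K\cup\{e\})\le\hat h(K_1\cup\{e\})+\hat h(K_2\cup\{e\})-\hat h(K_0\cup\{e\}).$$
Subtracting, and using consistency at $\{u\}$, $\{v\}$ and $Q$, we obtain
$$
\psi(K\cup\{e\})-\psi(K)\le\hat h(e\mid K_1)+\hat h(e\mid K_2)-\hat h(e\mid K_0)\le\eta_{\{u\}}+\eta_{\{v\}}-\eta_Q. \tag{4}
$$
The increment of $\Phi$ is thus at least $(\eta'_u-\eta_{\{u\}})+(\eta'_v-\eta_{\{v\}})+\eta_Q$. Both brackets are nonnegative, which proves the first bound. The choice $Q=\{u\}$ proves the second. ∎

The next lemma shows that these increments leave enough room for the announcement.

**Lemma 7.** *For every $K\subseteq E$,*
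$$\Phi(E)-\Phi(K)\le\ell(E\setminus K)-(c(K)-1)m+o(m).$$

*Proof.* For a message $M_t$ on a link of $K$ with end $v$, let $\varepsilon_{t,v}(K)$ be its entropy given $Z^v$ and the earlier messages on $K\cap\delta(v)$. Let $\mathrm{out}(K)$ be the sum of these terms with $v$ the sender, and $\mathrm{in}(K)$ the sum with $v$ the receiver. Put
$$\mathrm{res}(K)=\sum_vH(S\mid T_{K\cap\delta(v)},Z^v).$$
Expanding each $H(T_{K\cap\delta(v)},S\mid Z^v)$ in time order, with $S$ last, gives
$$
\Phi(K)=\mathrm{out}(K)+\mathrm{in}(K)+\mathrm{res}(K)-Nm-\psi(K). \tag{5}
$$

By Lemma 5, $H(T_E\mid Z)=\mathrm{out}(E)$ and $\mathrm{res}(E)=o(m)$. The true law is consistent, so $\psi(E)\ge\mathrm{out}(E)-m$. Hence
$$
\Phi(E)\le\mathrm{in}(E)-(N-1)m+o(m). \tag{6}
$$

Now take any consistent law for $K$, with entropy $\hat H$. For a component $W$ of $(V,K)$, let $K_W$ be its links. Since $\hat H(S\mid Z)=m$,
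$$
\hat H(T_K\mid S,Z)\le\sum_W\hat H(T_{K_W}\mid S,Z)=\sum_W\big[\hat H(T_{K_W}\mid Z)+\hat H(S\mid T_{K_W},Z)-m\big].
$$
Expand the first term in time order, keeping in each conditioning only the keys and earlier messages of the sender. In the second term, keep only the keys and links of one agent of $W$. Every remaining entropy involves a single agent, so it has its true value by consistency.

It follows that $\psi(K)\le\mathrm{out}(K)+\mathrm{res}(K)-c(K)m$. By (5),
$$
\Phi(K)\ge\mathrm{in}(K)-(N-c(K))m. \tag{7}
$$
A message on $K$ contributes no more to $\mathrm{in}(E)$ than to $\mathrm{in}(K)$. Any other message contributes at most its length. Subtracting (7) from (6) proves the lemma. ∎

**Proposition 2.** *If all requirements are individual, every achievable $w$ lies in $\mathcal A+\mathcal T$.*

*Proof.* Given $\mathcal L$ and an order of the links, let $K_e$ be the links preceding $e$, and put
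$$a^{(m)}_e=\frac{\Phi(K_e\cup\{e\})-\Phi(K_e)}{m}.$$
These numbers are nonnegative by Lemma 6, and their sum is bounded by Lemma 7 with $K=\emptyset$. Let $a$ be a limit point. We establish three properties of $a$, and then choose $\mathcal L$ and the order.

*(i) The vector $a$ satisfies (2).* Let $D$ be the links in the first sum of (2), and $Z'$ the keys in the second sum. The view contains $T_{\delta(i)\setminus D}$ and all other keys of $i$. Since $V\setminus C\ne\{i\}$, the state $X_i$ is independent of $(X_C,S)$. Thus privacy and Lemma 5 give
$$
m-o(m)\le H(X_i\mid\text{view},S)\le H(Z')+H(T_D\mid T_{\delta(i)\setminus D},S,Z^i)+o(m).
$$
Expand the last entropy in the order of the links. By the bound $\eta'_i$ of Lemma 6, it is at most $m\,a^{(m)}(D)$. Now divide by $m$ and pass to the limit.

*(ii) If all blocks of a partition $\mathcal P$ of $V$ lie in $\mathcal L$, then $a(\delta(\mathcal P))\ge|\mathcal P|-1$.* The block sums have entropy $(|\mathcal P|-1)m$ given $(S,Z)$. For $e\in\delta(\mathcal P)$, let $Q_e$ be a block containing an end of $e$. Lemmas 5 and 6 give
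$$
(|\mathcal P|-1)m-o(m)\le H(T_{\delta(\mathcal P)}\mid S,Z)\le\sum_{e\in\delta(\mathcal P)}H(T_e\mid T_{K_e\cap\delta(Q_e)},S,Z)\le m\,a^{(m)}(\delta(\mathcal P)).
$$

*(iii) If $K$ is an initial segment of the order, then $(w-a)(E\setminus K)\ge c(K)-1$.* This is Lemma 7, since the increments telescope.

Let $\mathcal B$ be the set of nonnegative vectors satisfying all inequalities (2). By (i), $\mathcal B$ is nonempty. Both $\mathcal B$ and $\mathcal T$ are closed under increasing coordinates, so $\mathcal A=\mathcal T\cap\mathcal B$ is nonempty.

Fix $y\in\mathbb R^E_{\ge0}$, and write $\mu_{\mathcal X}(y)=\min_{x\in\mathcal X}y\cdot x$. Take an optimal dual solution of the linear program $\mu_{\mathcal A}(y)$, and separate the multipliers belonging to $\mathcal T$ from those belonging to $\mathcal B$. This gives $y=z+z'$ with $z,z'\ge0$ and
$$\mu_{\mathcal A}(y)\le\mu_{\mathcal T}(z)+\mu_{\mathcal B}(z').$$

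Order the links by increasing $y_e$. Let $\mathcal L$ consist of the singletons and the components, other than $V$, of the graphs $(V,\{e:z_e\le\theta\})$ for $\theta\ge0$. This family is laminar.

By (i), $z'\cdot a\ge\mu_{\mathcal B}(z')$. By (ii), the nonnegativity of $a$ and Lemma 2, $z\cdot a\ge\mu_{\mathcal T}(z)$. By (iii) and Lemma 2, $y\cdot(w-a)\ge\mu_{\mathcal T}(y)$. Adding these inequalities yields
$$y\cdot w\ge\mu_{\mathcal A}(y)+\mu_{\mathcal T}(y).$$
This holds for every $y\ge0$. Since $\mathcal A+\mathcal T$ is a polyhedron closed under increasing coordinates, it contains $w$. ∎

Propositions 1 and 2 prove Theorem 1.

### 4.3 Joint privacy and nonlinear protocols

Joint requirements may involve cuts that do not form a laminar family. For linear protocols this causes no difficulty.

*Proof of Theorem 2, part 1.* Achievability is Proposition 1. For the converse, let $\mathcal L$ consist of the singletons. The pair $(T_E,S)$ is uniform on a subspace $\mathcal C$.

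Let $\mathcal C_K$ be the space of all $(t_K,s)$ such that, for every $v$, the restriction $(t_{K\cap\delta(v)},s)$ is a restriction of a vector of $\mathcal C$. It contains the projection of $\mathcal C$, so its uniform law is consistent. Every consistent law is supported on it. Hence its uniform law attains $\psi(K)$.

Repeat the proof of Lemma 6 with an arbitrary set $Q$ such that $e\in\delta(Q)$. The gluing still preserves the marginals at singletons. Moreover, $\hat h(e\mid K_0)$ is the dimension of the projection on $e$ of those vectors in $\mathcal C_{K\cup\{e\}}$ that vanish on $K_0$ and have $s=0$. The number $\eta_Q$ has the same description with $\mathcal C$ in place of $\mathcal C_{K\cup\{e\}}$. Thus $\hat h(e\mid K_0)\ge\eta_Q$, and (4) holds for every such $Q$.

Fix $y\ge0$, order the links by increasing $y_e$, and define $a$ as before. Property (ii) now holds for all partitions, so $a\in\mathcal T$.

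Let $\mathcal P$ be admissible for $(C,F,U)$, with $|\mathcal P|\ge2$, and let $D=\delta(\mathcal P)\setminus F$. The block sums are functions of $(X_U,X_C,S)$, and they have entropy $(|\mathcal P|-1)m$ given $(X_C,S)$. Every link leaving a block is in $D$ or is seen by the attacker. Privacy and Lemma 5 give
$$
(|\mathcal P|-1)m-o(m)\le H(T_D\mid\text{view},S)\le\sum_{e\in D}H(T_e\mid T_{K_e\cap\delta(Q_e)},S)\le m\,a^{(m)}(D),
$$
where $Q_e$ is a block containing an end of $e$. Hence $a\in\mathcal A$. Property (iii) and Lemma 2 give $y\cdot w\ge\mu_{\mathcal A}(y)+\mu_{\mathcal T}(y)$, and we conclude as before. ∎

For part 2, we announce the sum through a quadratic function. An eavesdropper then learns a certain transmitted symbol only up to the two roots of a quadratic equation, and the remaining uncertainty is recycled as a key. The function is modeled on the line and parabola example of Kaced and Romashchenko [21].

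*Proof of Theorem 2, part 2.*

**The network.** Put $\rho=\frac12\log_q2$ and $r=\lfloor4\nu/\rho\rfloor+1$, with $\nu$ so large that $q^\nu\ge8r^2$. Let $\mathbb F=\mathbb F_{q^\nu}$, and let $I_1,I_2$ be disjoint sets of size $r$. Below, $i$ ranges over $I_1$ and $j$ over $I_2$.

The agents are $A_k$ and $B_k$ for $k\in I_1\cup I_2$. All pairs $A_iA_j$ and $B_iB_j$ are joined by *inner* links. The links between the $A$-side and the $B$-side are listed below, each with an associated set $Q_e$.

| Link $e$ | Set $Q_e$ |
|---|---|
| control link $A_kB_k$, for every $k$ | $\{B_k\}$ |
| data link $A_iB_j$, for every $i,j$ | $\{A_k,B_k:\ k=i\text{ or }k\in I_2\setminus\{j\}\}$ |
| return link $B_{i_0}A_{j_0}$, for one pair $(i_0,j_0)$ | the $B$-side |

For each of these links, impose the requirement $(\emptyset,\delta(Q_e)\setminus\{e\},V)$. By (1), every $a\in\mathcal A$ has $a_e\ge1$ on each of them. Together they form a cut, so
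$$
\sum_{e\text{ not inner}}(w_e-1)\ge1\qquad\text{for all }w\in\mathcal A+\mathcal T. \tag{8}
$$
We construct a protocol that violates (8), using the following subroutine.

**Algorithm 2** (quadratic relay).

*Input:* $s\in\mathbb F^{I_1\times I_2}$, known to all agents of the $A$-side.

1. Agent $A_i$ draws $\alpha_i,\alpha_i'$ and all $\gamma_{ij}$. Agent $A_j$ draws $\beta_j,\beta_j'$. All draws are independent and uniform in $\mathbb F$. Define
$$\varphi_{ij}=\alpha_i\beta_j+(\alpha_i+\beta_j)\gamma_{ij}+\alpha_i'+\beta_j'.$$
2. Agent $A_i$ sends $(\alpha_i+\gamma_{ij},\ \alpha_i\gamma_{ij}+\alpha_i')$ to $A_j$, who computes $\varphi_{ij}$. The $A$-side exchanges yes/no flags to decide whether $\varphi=s$. If not, it returns to Step 1.
3. The accepted pairs $(\alpha_i,\alpha_i')$ and $(\beta_j,\beta_j')$ are sent on the control links, and $\gamma_{ij}$ is sent on $A_iB_j$.
4. Agent $B_j$ sends $(\beta_j+\gamma_{ij},\ \beta_j\gamma_{ij}+\beta_j')$ to $B_i$, who computes $\varphi_{ij}=s_{ij}$. The $B$-side shares $s$ over its inner links.

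Every $s$ has positive acceptance probability. Given $s$, the accepted draw is uniform on $\varphi^{-1}(s)$ and independent of the rejected trials.

**Residual secrecy of the relay.** Let $s$ be uniform, and fix a data link $e=A_iB_j$. Let $O$ consist of

- the matrix $s$;
- all control values with index outside $\{i,j\}$;
- all $\gamma_{i'j'}$ with $i'\ne i$ and $j'\ne j$;
- the four symbols sent for the pair $(i,j)$ in Steps 2 and 4.

Apart from the rejected trials, the relay messages on $\delta(Q_e)\setminus\{e\}$ are functions of $O$. We claim that
$$
H(\gamma_{ij}\mid O)\ge\tfrac34\log_q2>\rho. \tag{9}
$$

Call a draw *good* if the $2r$ elements $\alpha_{i'}$ and $-\beta_{j'}$, for $i'\in I_1$ and $j'\in I_2$, are distinct. For good control values, $s$ determines all the $\gamma$'s uniquely. So every fiber $\varphi^{-1}(s)$ contains the same number $n_0$ of good draws. By Jensen's inequality, the accepted draw is good with probability
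$$
\mathbb E_s\frac{n_0}{|\varphi^{-1}(s)|}\ge\frac{n_0}{\mathbb E_s|\varphi^{-1}(s)|}\ge1-\frac{2r^2}{q^\nu}\ge\frac34 .
$$
Here the second expression is the probability that an unconditioned draw is good.

On good draws, make the substitution
$$(\alpha_i,\beta_j,\gamma_{ij})\mapsto(-\beta_j,\ -\alpha_i,\ \gamma_{ij}+\alpha_i+\beta_j).$$
It preserves goodness and the three quantities $\alpha_i+\gamma_{ij}$, $\beta_j+\gamma_{ij}$ and $\alpha_i\beta_j$. Adjust $\alpha_i'$ and $\beta_j'$ to preserve the other two symbols of the pair $(i,j)$. Then $\varphi_{ij}$ is preserved too. Finally, adjust $\gamma_{ij'}$ for $j'\ne j$ and $\gamma_{i'j}$ for $i'\ne i$ to preserve the rest of $\varphi$.

All adjustments exist and are unique, so this map is an involution of the good draws. It preserves $O$ and the probability of the draw, and it changes $\gamma_{ij}$. Given $O$ and goodness, no value of $\gamma_{ij}$ therefore has probability above $1/2$. This proves (9).

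**The protocol.** Let $m=n^2r^2\nu$. Split the states into $n$ blocks of $nr^2$ symbols of $\mathbb F$, and process the blocks in turn.

For each block, every link except the return link gets a mask of one block length. One end adds the mask to its block and the other subtracts it. On inner and control links, the mask is fresh and is sent over the link.

On a data link, $\lfloor\rho n\rfloor$ symbols of the mask are not sent. Both ends compute them, using (9) and Lemma 4, from the $n$ values $\gamma_{ij}$ of the preceding block. The rest of the mask is fresh, as is the entire mask for the first block.

The $B$-side adds its masked blocks over inner links and sends the total over the return link. The $A$-side completes the sum and shares it over its inner links. It then relays this block of $S$ by $n$ independent runs of Algorithm 2.

To fix the message lengths, cap the number of trials per block at a sufficiently large constant times $n$. The cap is exceeded with probability exponentially small in $n$, which changes the error by $o(1)$ and the leakage by $o(m)$. The inner links then have bounded loads.

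The limiting load is $1$ on the return link, $1+2/r^2$ on each of the $2r$ control links, and $1+(\nu-\rho)/(\nu r^2)$ on each of the $r^2$ data links. Hence
$$\sum_{e\text{ not inner}}(w_e-1)=1+\frac4r-\frac\rho\nu<1 .$$

**Privacy.** Given $S$, all relay data and masks are independent of the states. If $e$ is the return link, the eavesdropper sees only such data, so nothing leaks.

For the other requirements we use a standard fact: fresh uniform masks on a connected graph add a uniform zero-sum vector to the blocks of its agents. If $e$ is a control link, the untapped inner and control links connect all agents. The masked blocks are therefore uniform subject to their sum, and nothing leaks.

If $e$ is a data link, the untapped inner and control links connect $Q_e$, and they also connect its complement. Let $\Xi$ collect $S$, the variables $O$ of all runs, the rejected trials, and the tapped fresh masks. It determines all masks on $\delta(Q_e)\setminus\{e\}$.

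Let $\Pi\in\mathbb F_q^m$ be the concatenated masks of $e$, with the sign used in $Q_e$. By the standard fact, the view can be generated from $\Xi$ and $X(Q_e)+\Pi$ using independent randomness. The runs for different blocks are independent, so Lemma 4 gives $H(\Pi\mid\Xi)=m-o(m)$. Since $(\Xi,\Pi)$ is independent of $X$ given $S$, the leakage is at most
$$I(X;X(Q_e)+\Pi\mid\Xi)\le m-H(\Pi\mid\Xi)=o(m).$$
The load vector is thus achievable, and it violates (8). ∎

## 5 Examples

Consider the cycle on five agents, numbered in cyclic order, with $p_i=2$ and no keys. Then $\mathcal A=\{a:a_e\ge1\text{ for all }e\}$. The least total load is $9$, compared with $8$ when no privacy is required.

The vector $w=(1,1,3,3,3)$ lies in $\mathcal A$, suffices for consensus without privacy, and has total $11$. Nevertheless it is not achievable, because its two unit links form a cut with nothing left for the announcement. So Theorem 1 does not follow from separate bounds for privacy, agreement and total load.

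Next take $p=(2,3,4,2,3)$, the security degree simulated on this cycle in [6]. By Corollary 1, agents $2$, $3$ and $5$ need keys. Give the pairs $\{2,5\}$ and $\{3,5\}$ keys of rate $1$. Then (2) only requires $a_e\ge1$ along the spanning path $2,1,5,4,3$. The least total load is $8$, so this security costs no extra communication.

Finally, let $\mathcal G$ be $d$-regular and $d$-edge-connected, with all $p_i=p\le d$ and no keys. The least load that suffices when given to every link is
$$\tau+\max\Big\{\tau,\frac1{d-p+1}\Big\},\qquad\text{where }\tau=\frac{2(N-1)}{Nd}.$$
The lower bound follows by averaging the constraints. It is attained by constant vectors $a$ and $b$, since a partition into $k\ge2$ blocks is crossed by at least $kd/2$ links.

## 6 Conclusion

For long uniform states and passive attacks, we have found all link loads that permit consensus with individual privacy on a connected undirected graph. The costs of private aggregation and of announcement add exactly. Under joint privacy without keys they add for linear protocols, but not always for nonlinear ones.

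The full nonlinear region for joint privacy remains open, as does the question of whether the nonlinear gain survives with zero leakage. Algorithm 1 is designed with knowledge of the whole graph, and it would be useful to attain the same loads with a local design.

## Appendix A: Proof of Lemma 5

Let $\Omega_v$ be the state and private randomness of $v$. Fix the values of $Z$ and $M_{<t}$. These messages occur exactly when every agent, given its prescribed incoming messages, produces its prescribed outgoing ones. This is a separate condition on each $\Omega_v$, and it involves only $Z^v$ and the messages on $\delta(v)$. The conditional law of $\Omega_u$, and hence of $M_t$, therefore depends only on these data for $v=u$. This proves part 1.

For part 2, let $\Theta$ consist of $T_{\delta(W)}$ and the keys crossing the cut. Let $\Omega$ collect the states, randomness and remaining keys inside $W$, and let $\Omega'$ collect those outside. The same product argument shows that $\Omega$ and $\Omega'$ are independent given $\Theta$.

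The output of an agent outside $W$ is a function of $(\Omega',\Theta)$. Since $X(W)=S-X(V\setminus W)$, Fano's inequality gives
$$H(X(W)\mid\Theta)=H(X(W)\mid\Theta,\Omega')=o(m).$$
By symmetry the same holds for $X(V\setminus W)$, and hence for $S$. ∎

## Appendix B: Scalar states

Suppose that the states are independent uniform integers in $[0,q^m)$, and that $S$ is their integer sum. For individual requirements, the achievable region is again $\mathcal A+\mathcal T$. Here we obtain no error and leakage $o(m)$, rather than zero leakage.

For the converse, $H(X(W))=m+O(1)$ for every nonempty $W$. Thus the entropies of states and block sums used in Section 4.2 change by $O(1)$, and the proof is otherwise the same.

For achievability, fix $L$ and $J$. Write each state as $LJ$ digits in base $q^\nu$, where $\nu=\lceil m/(LJ)\rceil$, and read the keys as such digits too. Run Algorithm 1 over a prime field of size between $Nq^\nu$ and $2Nq^\nu$. Each field symbol costs $\nu+O(1)$ symbols, and the digit sums determine $S$ exactly.

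The law of the encoded states and keys has relative entropy $O(1)$ from the uniform law on the field, under which nothing leaks. Conditional mutual information is at most the relative entropy from any law having the corresponding conditional independence. The leakage given the digit sums is therefore $O(1)$. These sums have entropy $O(1)$ given $S$, so the leakage given $S$ is also $O(1)$. The constants do not depend on $m$. Letting $L$ and $J$ grow slowly completes the proof. ∎
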